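\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbf p}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title[Limit laws for multi-parameter complexes]{Limit laws for multi-parameter random simplicial complexes and a sharp criterion for the semicircle law in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
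We study the signed and unsigned adjacency matrices of the multi-parameter random simplicial complex $Y_d(n,\p)$. For fixed $d\ge2$, Adhikari, Kumar and Saha proved a semicircle law in probability when $p_1,\dots,p_{d-1}$ are bounded away from zero, $np_d\to\infty$ and $p_d\to0$. Put $a=\prod_r p_r^{\binom dr}$. For fixed $d\ge 2$ and arbitrary $\p=\p(n)\neq(1,\dots,1)$ in $(0,1]^d$, we prove that the semicircle law holds after some deterministic shift and scaling if and only if
\[
na(1-a)\to\infty\qquad\text{and}\qquad p_1\cdots p_d\,\frac{1-p_1\cdots p_{d-1}}{1-p_1\cdots p_d}\to0 .
\]
The convergence is then almost sure. Under the first condition alone we determine the asymptotic spectral measure through an explicit moment formula, and for $d=2$ we write it as a free convolution. The formula remains valid, in probability, for $d=o(\sqrt n)$ under a corresponding growth condition on the variance. For the clique complex of $\mathcal G(n,p)$ with fixed $p\in(0,1)$, $d\to\infty$ and $np^d/d\to\infty$, the limit is the $q$-Gaussian law with $q=p$.
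\end{abstract}
\maketitle

\section{Introduction and Background}

Random simplicial complexes are higher-dimensional versions of the Erd\H os--R\'enyi graph $\mathcal G(n,p)$, and a basic question is which properties of random graphs survive in higher dimension. The property considered here is the semicircle law, which holds for the adjacency matrix of $\mathcal G(n,p)$ when $np(1-p)\to\infty$.

Two models have received most of the attention. The Linial--Meshulam complex \cite{LM,MW} adds independent $d$-cells to a complete $(d-1)$-skeleton. The random clique complex \cite{Kahle} has the cliques of $\mathcal G(n,p)$ as its cells. The multi-parameter model of Costa and Farber \cite{CF} contains both. Let $\p=(p_1,\dots,p_d)\in(0,1]^d$. For $S\subseteq[n]$ with $2\le|S|\le d+1$, let $\chi_S$ be independent Bernoulli variables with $\E\chi_S=p_{|S|-1}$. The complex $Y=Y_d(n,\p)$ consists of the sets $\sigma\subseteq[n]$ with $|\sigma|\le d+1$ for which
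\[
I_\sigma:=\prod_{S\subseteq\sigma,\ |S|\ge2}\chi_S=1 .
\]
The choice $(1,\dots,1,p)$ gives the Linial--Meshulam complex, and $(p,1,\dots,1)$ gives the $d$-skeleton of the clique complex.

For the Linial--Meshulam complex, Gundert and Wagner \cite{GW} proved concentration of the eigenvalues, and Knowles and Rosenthal \cite{KR} proved the semicircle law. Fluctuations of linear statistics were studied in \cite{KT}, and the centered Laplacian in \cite{Dong}. For more general models, Kanazawa \cite{Kan} obtained limiting spectral measures of Laplacians when the mean degree is bounded. The closest work to ours is that of Adhikari, Kumar and Saha \cite{AKS}. They proved the semicircle law for $Y_d(n,\p)$ with $d$ fixed, a dense $(d-1)$-skeleton, and $1/n\ll p_d\ll1$. These hypotheses exclude every clique complex, every constant vector $\p$, and the case $p_r=n^{-z_r}$ as soon as $z_r>0$ for some $r<d$.

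In this work we decide, for fixed $d$, exactly which parameter sequences give the semicircle law. We also find the law that replaces it whenever the mean number of $d$-cells present at a $(d-1)$-cell and the mean number absent both diverge. The obstruction to the semicircle law is that exchanges of two different vertices of a cell can be made in either order. Its size is measured by one explicit parameter. Under a growth condition stated below, the same description holds when $d=o(\sqrt n)$ grows with $n$.

\section{Main Results and Proof outlines}

Let $Y^j$ be the set of $j$-cells of $Y$, that is, its members of cardinality $j+1$. Orient each cell by the increasing order of its vertices, and let $[\tau:\sigma]\in\{0,\pm1\}$ be the coefficient of $\sigma$ in the boundary of $\tau$.

\begin{definition}
The unsigned and signed adjacency matrices $A_n$ and $A_n^+$ are indexed by $Y^{d-1}$. If $\tau=\sigma\cup\sigma'\in Y^d$, then
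\[
(A_n)_{\sigma\sigma'}=1,\qquad (A_n^+)_{\sigma\sigma'}=-[\tau:\sigma][\tau:\sigma'].
\]
All other entries are zero. Throughout, $M_n$ stands for either of these matrices.
\end{definition}

For a symmetric matrix $X$, let $\mu_X$ be its empirical spectral measure, with $\mu_X=\delta_0$ if $X$ is empty. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. We always assume $2\le d<n$, and we exclude the deterministic case $\p=(1,\dots,1)$. Set
\begin{equation}\label{eq:ab}
a_j=\prod_{r=1}^dp_r^{\binom jr}\quad(0\le j\le d),\qquad
b_j=\frac{a_{j+1}}{a_j}=\prod_{r=1}^dp_r^{\binom j{r-1}}\quad(0\le j<d).
\end{equation}
Both sequences are non-increasing. Put $a=a_d$ and $b=b_{d-1}<1$. Thus $a$ is the probability that a given vertex extends a given $(d-1)$-cell of $Y$, and $b$ is the edge probability in the link of a $(d-2)$-cell. Finally, let
\begin{equation}\label{eq:theta}
V=na(1-b),\qquad \gamma_j=\frac{b_j^{-1}-1}{b^{-1}-1},\qquad \theta=b_{d-2}\,\gamma_{d-2}^2 .
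\end{equation}
Note that $0\le\gamma_0\le\dots\le\gamma_{d-1}=1$.

A \emph{pairing} of $[k]$ is a partition into blocks of size two. Blocks $\{i,j\}$ and $\{i',j'\}$ \emph{cross} if $i<i'<j<j'$. This relation defines the \emph{crossing graph} on the blocks, and the components of that graph are called the components of the pairing.

\begin{definition}\label{def:nu}
Let $\mathcal P_d(k)$ be the set of pairs $(\pi,\kappa)$, where $\pi$ is a pairing of $[k]$ and $\kappa:\pi\to[d]$ gives different colors to crossing blocks. For $T\subseteq[d]$, let $\rk(T)$ be the number of blocks with color in $T$, minus the number of components of the crossing graph induced on them. For $e\in\pi$, let $\col(e)$ be the number of distinct colors among the blocks that cross $e$. Put
\begin{gather*}
\omega(\pi,\kappa)=\prod_{T\subseteq[d],\ |T|\ge2}p_{|T|-1}^{\rk(T)}\ \prod_{e\in\pi}\gamma_{d-1-\col(e)}\in[0,1],\\
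m_k(d,\p)=d^{-k/2}\sum_{(\pi,\kappa)\in\mathcal P_d(k)}\omega(\pi,\kappa).
\end{gather*}
We denote by $\nu_{d,\p}$ the probability measure with moments $m_k(d,\p)$.
\end{definition}

Existence and uniqueness of $\nu_{d,\p}$ are proved in Lemma \ref{lem:nu}. It is symmetric, has variance one, and has fourth moment $2+(1-1/d)\theta$.

\subsection{Main Theorems}
We first recall the two semicircle laws that are extended here.

\begin{result}[Knowles and Rosenthal \cite{KR}]\label{res:KR}
Fix $d\ge2$. If $\p=(1,\dots,1,p)$ and $np(1-p)\to\infty$, then $\mu_{A_n^+/\sqrt{dnp(1-p)}}\wto\mu_{sc}$ almost surely.
\end{result}

\begin{result}[Adhikari, Kumar and Saha {\cite[Theorem 4]{AKS}}]\label{res:AKS}
Fix $d\ge2$. If $\liminf p_r>0$ for all $r<d$, $np_d\to\infty$ and $p_d\to0$, then $\mu_{M_n/\sqrt{dna(1-p_d)}}\wto\mu_{sc}$ in probability.
\end{result}

Our first theorem places no separate condition on the individual $p_r$. We write $\mathcal L$ for the L\'evy distance.

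\begin{theorem}\label{thm:general}
Let $d=d(n)$ and $\p=\p(n)$ satisfy $d=o(\sqrt n)$ and $V/d\to\infty$. Then
\[
\mathcal L\bigl(\mu_{M_n/\sqrt{dV}},\ \nu_{d,\p}\bigr)\to0
\]
in probability. The convergence is almost sure if $d=o(\sqrt n/\log n)$. Moreover, $\nu_{d,\p}\wto\mu_{sc}$ if and only if $\theta\to0$.
\end{theorem}

For fixed $d$, the hypothesis $V/d\to\infty$ is equivalent to $na(1-a)\to\infty$, and it is necessary for the semicircle law. This gives a complete criterion.

\begin{theorem}\label{thm:iff}
Fix $d\ge2$, let $\p=\p(n)$ be arbitrary, and put $P=p_1\cdots p_d$ and $Q=p_1\cdots p_{d-1}$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are deterministic $\alpha_n>0$ and $\beta_n\in\R$ such that $\mu_{(M_n-\beta_nI)/\alpha_n}\wto\mu_{sc}$ in probability.
\item $na(1-a)\to\infty$ and $P(1-Q)/(1-P)\to0$.
\item $\mu_{M_n/\sqrt{dV}}\wto\mu_{sc}$ almost surely.
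\end{enumerate}
\end{theorem}

The case $Q=1$ contains Result \ref{res:KR}. Each part of the next corollary contains Result \ref{res:AKS}, and the second gives the exact range in which its conclusion holds.

\begin{corollary}\label{cor}
Fix $d\ge2$.
\begin{enumerate}[(i)]
\item If $na\to\infty$ and $\min_rp_r\to0$, then $\mu_{M_n/\sqrt{dna}}\wto\mu_{sc}$ almost surely.
\item Let $p_d<1$. Then $\mu_{M_n/\sqrt{dna(1-p_d)}}\wto\mu_{sc}$ in probability if and only if $na(1-p_d)\to\infty$ and $p_d(1-Q)=o(1-p_d)$. In that case the convergence is almost sure.
\end{enumerate}
\end{corollary}

For example, fix $d$ and let $p_r=n^{-z_r}$ with constants $z_r\ge0$, not all zero. By Theorem \ref{thm:iff}, the semicircle law holds exactly when $\sum_r\binom drz_r<1$. For constant $d$ and $\p$, it holds only for the Linial--Meshulam complex. The deviation can be small: for the parameters $d=2$, $\p=(0.8,0.7)$ simulated in \cite{AKS}, the limit has fourth moment $2+49/1210$.

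The last two theorems identify the limit in special cases. We write $*$ for classical convolution, $\boxplus$ for free convolution, and $\mathcal D_t$ for dilation by $t$. For compactly supported $\mu$ and $t\ge1$, the measure $\mu^{\boxplus t}$ has free cumulants equal to $t$ times those of $\mu$ \cite[Lecture 14]{NS}.

\begin{theorem}\label{thm:two}
For $d=2$ and $\gamma=p_2(1-p_1)/(1-p_1p_2)$,
\[
\nu_{2,\p}=\mathcal D_{\sqrt{1-\gamma}}\,\mu_{sc}\ \boxplus\ \mathcal D_{\sqrt{\gamma p_1/2}}\bigl((\mu_{sc}*\mu_{sc})^{\boxplus1/p_1}\bigr).
\]
\end{theorem}

The boundary case $p_1\to1$ with $\gamma$ fixed is the law found by Lancien, Oliveira Santos and Youssef \cite{LOY} for sums of tensor products of free variables.

For $q\in[0,1]$, the \emph{$q$-Gaussian law} \cite{BoSp} has $k$-th moment $\sum_\pi q^{\mathrm{cr}(\pi)}$. The sum is over the pairings of $[k]$, and $\mathrm{cr}(\pi)$ counts crossing pairs of blocks. This law is $\mu_{sc}$ for $q=0$ and the standard Gaussian for $q=1$. It also arises for Kikuchi matrices \cite{BKNPW}, which are a different ensemble.

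\begin{theorem}\label{thm:clique}
Let $\p=(p,1,\dots,1)$, where $p=p(n)$ and $d=d(n)$ satisfy $np^d(1-p)/d\to\infty$. Let $\mu_n$ be the empirical spectral measure of $M_n/\sqrt{dnp^d(1-p)}$.
\begin{enumerate}[(i)]
\item If $d\to\infty$ and $p\to q\in[0,1]$, then $\mu_n$ converges weakly to the $q$-Gaussian law.
\item If $d$ is fixed and $p\to1$, then $\mu_n\wto\mathcal D_{1/\sqrt d}\,(\mu_{sc}^{*d})$.
\item $\mu_n\wto\mu_{sc}$ if and only if $p\to0$.
\end{enumerate}
These limits hold in probability. They hold almost surely if $d=o(\sqrt n/\log n)$, which is automatic for constant $p$.
\end{theorem}

\subsection{Technical difficulties and proof strategy}
Three obstacles arise outside the range of Result \ref{res:AKS}.
\begin{enumerate}[(i)]
\item In \cite{AKS} only the variables $\chi_S$ with $|S|=d+1$ are centered, and the remainder is discarded using $p_d\to0$. In general that remainder changes the limit.
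\item The moment computations in \cite{KR,AKS} use that a contributing walk passes through each of its $d$-cells at least twice. Here, walks that use each of their $d$-cells once can contribute to the leading order.
\item The matrix has random size, which may be far smaller than $\binom nd$. Its fluctuations must be controlled on that smaller scale.
\end{enumerate}

\noindent\textbf{Proof strategy.}
The matrix $M_n$ is a sum of adjacency matrices, with signs, of the links of the $(d-2)$-cells. This decomposition goes back to Garland \cite{Gar} and was used for adjacency matrices in \cite{GW}. We center each link on its own random vertex set. This changes $M_n$ by a small multiple of the identity and a matrix of small rank.

We then expand the moments over words, as in \cite{KR,AKS}. The main new step is Lemma \ref{lem:structure}, which bounds the number of vertices in a contributing word and identifies the extremal words with colored pairings. For concentration we combine a martingale with eigenvalue interlacing, a standard method (see, for example, \cite{GL}). The increments are controlled by moments of the number of cells at a vertex. For fixed $d$, the condition $na(1-a)\to\infty$ is necessary because otherwise the spectral measure has a large atom with probability bounded below.

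\smallskip
\noindent\textbf{Outline of the paper.}
Section \ref{sec:words} contains the combinatorics and Section \ref{sec:centered} the moment computation. Theorems \ref{thm:general} and \ref{thm:iff} and Corollary \ref{cor} are proved in Section \ref{sec:main}, and Theorems \ref{thm:two} and \ref{thm:clique} in Section \ref{sec:special}. Two lemmas that count cells are deferred to Section \ref{sec:count}.

\subsection{Notations and conventions}
\begin{enumerate}[(i)]
\item $c_m=a_0a_1\cdots a_{m-1}=\prod_rp_r^{\binom m{r+1}}$ is the probability that a given $m$-set lies in $Y$. Here $c_0=c_1=1$, and we put $c=c_d$.
\item $N=\binom ndc=\E|Y^{d-1}|$.
\item $C_k$ and $O_k(\cdot)$ involve constants that depend only on $k$.
\item $\|X\|_\ell=(\E|X|^\ell)^{1/\ell}$ for a random variable $X$.
\item Almost sure statements hold under every coupling of the complexes for different $n$.
\end{enumerate}

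\section{Combinatorial objects and Preliminary lemmas}\label{sec:words}

\begin{definition}
A \emph{letter} is a $d$-subset of $[n]$. Two letters are \emph{adjacent} if they share exactly $d-1$ vertices. A \emph{closed word with $k$ steps} is a sequence $w=\sigma_0\sigma_1\cdots\sigma_k$ of letters in which consecutive letters are adjacent and $\sigma_k=\sigma_0$. Step $t$ removes a vertex $u_t$ from $\sigma_{t-1}$ and inserts a vertex $v_t$. We write
\[
\tau_t=\sigma_{t-1}\cup\sigma_t,\qquad\rho_t=\sigma_{t-1}\cap\sigma_t.
\]
Step $t$ is \emph{fresh} if $v_t\notin\sigma_0\cup\dots\cup\sigma_{t-1}$. The word is \emph{admissible} if for every step $t$ there is a step $t'\ne t$ with $\{u_t,v_t\}\subseteq\tau_{t'}$.
\end{definition}

\begin{lemma}\label{lem:number}
At most $C_k\binom ndn^sd^{k-s}$ closed words have $k$ steps of which exactly $s$ are fresh.
\end{lemma}
\begin{proof}
Suppose that $h$ vertices of $\sigma_0$ are removed at some time. Each must return at a step that is not fresh, so $h\le k-s$. Choose $\sigma_0$, then $h$, then these $h$ vertices and the $s$ new vertices. This can be done in at most $(k+1)\binom ndd^{k-s}n^s$ ways. Each step exchanges two of the chosen $h+s\le k$ vertices, which leaves at most $k^{2k}$ possibilities.
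\end{proof}

We next construct the words that contribute to the limit. A block $\{i<j\}$ is \emph{open at time $t$} if $i\le t<j$.

\begin{definition}\label{def:stack}
Take $(\pi,\kappa)\in\mathcal P_d(2s)$, a letter $\sigma_0$, and distinct vertices $x_e\notin\sigma_0$ for $e\in\pi$. Give the $l$-th smallest vertex of $\sigma_0$ color $l$, and give $x_e$ color $\kappa(e)$. For $0\le t\le2s$, let $\sigma_t$ contain one vertex of each color $l$. This vertex is $x_e$, where $e$ is the most recently opened block of color $l$ that is open at time $t$. If there is no such block, it is the vertex of $\sigma_0$ of color $l$. We call $\sigma_0\cdots\sigma_{2s}$ a \emph{stack word of type $(\pi,\kappa)$}.
\end{definition}

For example, $\{1,2\}\{3,2\}\{3,4\}\{1,4\}\{1,2\}$ is a stack word whose two blocks cross. Its four sets $\tau_t$ are all distinct.

Blocks of one color do not cross. Hence, for $e=\{i<j\}$, step $i$ of a stack word replaces some vertex by $x_e$, and step $j$ makes the reverse exchange. So stack words are admissible, and their fresh steps are the first elements of the blocks. Step $j$ is the last step that removes $x_e$, so the word determines $\pi$ and the $x_e$. It also determines $\kappa$, since $x_e$ has the color of the vertex it replaces. Each type therefore has exactly
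\begin{equation}\label{eq:stackcount}
\binom nd(n-d)(n-d-1)\cdots(n-d-s+1)
\end{equation}
words, and different types have no word in common.

\begin{lemma}\label{lem:structure}
If an admissible word has $k$ steps, $s$ of them fresh, then $2s\le k$. If $2s=k$, it is a stack word.
\end{lemma}
\begin{proof}
Let $t$ be fresh, and choose $t'\ne t$ with $\{u_t,v_t\}\subseteq\tau_{t'}$. Since $v_t$ does not occur before step $t$, we have $t'>t$. Since $u_t\notin\sigma_t$, some step in $(t,t']$ inserts $u_t$. Let $\phi(t)$ be the first step after $t$ that inserts $u_t$. Let $\psi(t)$ be the last step that removes $v_t$. Because $v_t\notin\sigma_k$, this step exists and $v_t$ does not occur after it. Thus
\begin{equation}\label{eq:phipsi}
t<\phi(t)\le t'\le\psi(t).
\end{equation}
The step $\phi(t)$ is not fresh. The map $\phi$ is injective, because $t$ is the last step before $\phi(t)$ that removes $v_{\phi(t)}$. This gives $s\le k-s$.

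Suppose that $2s=k$. Then $\phi$ is a bijection from the fresh steps to the other steps. The map $\psi$ is injective, since distinct fresh steps insert distinct vertices. By \eqref{eq:phipsi}, a vertex removed at a fresh step occurs again later, so $\psi(t)$ is not fresh. Hence $\psi$ is a bijection between the same two sets, and $\sum_t\phi(t)=\sum_t\psi(t)$. Together with \eqref{eq:phipsi}, this forces $\phi=\psi$. In other words, step $\phi(t)$ removes $v_t$ and inserts $u_t$.

Let $\pi$ consist of the blocks $e=\{t,\phi(t)\}$ with $t$ fresh, and put $x_e=v_t$. Color $\sigma_0$ as in Definition \ref{def:stack}. In increasing order of $t$, give $v_t$ and $e$ the color of $u_t$. Every step exchanges two vertices of the same color, so every letter has one vertex of each color.

Fix a color, and let $y_0$ be its vertex in $\sigma_0$. At a given time, let $t_1<\dots<t_m$ be the first elements of its open blocks, and put $y_i=v_{t_i}$. We claim that $u_{t_i}=y_{i-1}$ for all $i$, and that the current vertex of this color is $y_m$. This is true at time $0$ and is preserved by fresh steps. A step $\phi(t)$ of this color removes $v_t$, which must be the current vertex $y_m$. So $t=t_m$, and the step inserts $y_{m-1}$. The claim follows by induction. It shows that blocks of one color close in the reverse order of their opening, so they do not cross, and that the word has the form in Definition \ref{def:stack}.
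\end{proof}

We shall use a standard fact (see \cite[Section 2]{LOY}). The supports of the components of a pairing form a non-crossing partition. Conversely, a non-crossing partition with a connected pairing on each part determines a pairing with those components.

\begin{lemma}\label{lem:faces}
Consider a stack word of type $(\pi,\kappa)$.
\begin{enumerate}[(i)]
\item If $e=\{i,j\}\in\pi$, then $|\rho_i\cap\rho_j|=d-1-\col(e)$.
\item Let $T\subseteq[d]$, and let $s_T$ be the number of blocks with color in $T$. As $t$ varies, the set of vertices of $\sigma_t$ with color in $T$ takes exactly $1+s_T+\rk(T)$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
The open blocks of one color are nested, and the innermost one determines the others. So the vertex of color $l$ is the same at two times if and only if the same blocks of color $l$ are open at those times.

For (i), a block other than $e$ is open at exactly one of the times $i,j$ if and only if it crosses $e$. Hence $\rho_i$ and $\rho_j$ differ in exactly $\col(e)$ colors.

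For (ii), restrict $\pi$ to the blocks with color in $T$. It suffices to show that a pairing with $m$ blocks and $h$ components has exactly $1+2m-h$ different sets of open blocks. This is clear for $m=0$. In general, the open sets at times $t<t'$ agree if and only if the interval $(t,t']$ is a union of blocks. Every non-crossing partition has a part that is an interval, so some component has support $(i,j]$.

Let $i<t<j$. If the open set at time $t$ occurred at another time, then a non-empty proper subinterval of $(i,j]$ would be a union of blocks. Those blocks would cross no others, contradicting connectedness. So these $j-i-1$ open sets occur once each. Deleting the component removes exactly these open sets. It also lowers $2m$ by $j-i$ and $h$ by one, and induction completes the proof.
\end{proof}

\section{Limiting spectral distribution of the centered matrix}\label{sec:centered}

For adjacent letters $\sigma,\sigma'$, put
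\[
\eta_{\sigma\sigma'}=\prod_{\sigma\triangle\sigma'\subseteq S\subseteq\sigma\cup\sigma'}\chi_S .
\]
This is a Bernoulli variable with mean $b$, and $I_{\sigma\cup\sigma'}=I_\sigma I_{\sigma'}\eta_{\sigma\sigma'}$. Let $\rho=\sigma\cap\sigma'$. Set $\varepsilon_{\sigma\sigma'}=1$ in the unsigned case and $\varepsilon_{\sigma\sigma'}=[\sigma:\rho][\sigma':\rho]$ in the signed case. Since the boundary of a boundary vanishes, $[\sigma:\rho][\sigma':\rho]=-[\tau:\sigma][\tau:\sigma']$ for $\tau=\sigma\cup\sigma'$. Hence $(M_n)_{\sigma\sigma'}=\varepsilon_{\sigma\sigma'}\eta_{\sigma\sigma'}$ for adjacent $\sigma,\sigma'\in Y^{d-1}$.

Let $U$ be the $Y^{d-1}\times Y^{d-2}$ incidence matrix, with entries $\mathbf 1(\rho\subset\sigma)$ in the unsigned case and $[\sigma:\rho]$ in the signed case. Define
\begin{equation}\label{eq:center}
B_n=M_n-b\,(UU^{\mathsf T}-dI),\qquad H_n=B_n/\sqrt{dV}.
\end{equation}
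The entry of $B_n$ at adjacent cells is $\varepsilon_{\sigma\sigma'}(\eta_{\sigma\sigma'}-b)$, and all other entries vanish. For a closed word $w$, write $\eta_t=\eta_{\sigma_{t-1}\sigma_t}$ and $\varepsilon(w)=\prod_t\varepsilon_{\sigma_{t-1}\sigma_t}$. Then
\begin{equation}\label{eq:trace}
\Tr B_n^k=\sum_w\varepsilon(w)X(w),\qquad X(w)=\prod_{t=1}^kI_{\sigma_t}(\eta_t-b),
\end{equation}
where the sum is over all closed words with $k$ steps.

\begin{lemma}\label{lem:weights}
Let $w$ be a closed word with $s$ fresh steps.
\begin{enumerate}[(i)]
\item If $w$ is not admissible, then $\E X(w)=0$.
\item $\E|X(w)|\le c\,(2a(1-b))^s$.
\item If $w$ is a stack word of type $(\pi,\kappa)$, then $\varepsilon(w)=1$ and
\[
\E X(w)=c\,(a(1-b))^s\,\omega(\pi,\kappa).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\{u_t,v_t\}$ lies in no $\tau_{t'}$ with $t'\ne t$. It does not lie in $\sigma_t$ either. Every set $S$ occurring in $\eta_t$ contains this pair. So the centered variable $\eta_t-b$ is independent of the rest of the product.

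(ii) All factors have modulus at most one, so
\[
|X(w)|\le I_{\sigma_0}\prod_{t\text{ fresh}}\Bigl(|\eta_t-b|\prod_{v_t\in S\subseteq\sigma_t,\ |S|\ge2}\chi_S\Bigr).
\]
Every set used in the factor indexed by $t$ contains $v_t$ and lies in $\sigma_0\cup\dots\cup\sigma_t$. These factors and $I_{\sigma_0}$ therefore use disjoint families of variables. Within one factor, the sets in $\eta_t$ contain $u_t$ and the others do not. Its expectation is thus $2b(1-b)a_{d-1}=2a(1-b)$.

(iii) In the signed case, reversing the orientation of a letter does not change $\varepsilon(w)$, because the word is closed. Orient each letter by the order of the colors. Consecutive letters then differ in one position only, so they induce the same orientation on their intersection. Hence $\varepsilon(w)=1$.

Now write
\[
X(w)=\prod_tI_{\sigma_t}\cdot\prod_{\{i<j\}\in\pi}(\eta_i-b)(\eta_j-b).
\]
No set occurring in the first product has two vertices of the same color. A set occurring in the factor of $\{i<j\}$ has exactly one such pair, namely $\{u_i,v_i\}$. These pairs differ for different blocks, since $v_i$ is the member that appears later. So the first product and the $s$ block factors are independent.

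By Lemma \ref{lem:faces}(ii),
\[
\E\prod_tI_{\sigma_t}=\prod_{|T|\ge2}p_{|T|-1}^{1+s_T+\rk(T)}=c\,a_{d-1}^s\prod_{|T|\ge2}p_{|T|-1}^{\rk(T)} .
\]
Here we used that each color lies in $\binom{d-1}r$ sets $T$ of size $r+1$.

The variables common to $\eta_i$ and $\eta_j$ are indexed by the sets $\{u_i,v_i\}\cup R$ with $R\subseteq\rho_i\cap\rho_j$. Their product has mean $b_g$, where $g=|\rho_i\cap\rho_j|$. Therefore
\[
\E(\eta_i-b)(\eta_j-b)=\frac{b^2}{b_g}-b^2=b(1-b)\gamma_g .
\]
Lemma \ref{lem:faces}(i) and the identity $a_{d-1}b=a$ give the result.
\end{proof}

Define a probability measure $\bar\mu_n$ by $\int f\,d\bar\mu_n=N^{-1}\E\Tr f(H_n)$.

\begin{proposition}\label{prop:moments}
For every $k\ge1$ and all $n,d,\p$ with $V\ge d$,
\[
\Bigl|\int x^k\,d\bar\mu_n-m_k(d,\p)\Bigr|\le C_k\sqrt{d/V}.
\]
\end{proposition}
\begin{proof}
Take expectations in \eqref{eq:trace} and divide by $N(dV)^{k/2}$. By Lemmas \ref{lem:weights}(i) and \ref{lem:structure}, only stack words and words with $s<k/2$ fresh steps contribute. By Lemmas \ref{lem:number} and \ref{lem:weights}(ii), the words with a given $s<k/2$ contribute at most
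\[
C_k\frac{V^sd^{k-s}}{(dV)^{k/2}}=C_k\Bigl(\frac dV\Bigr)^{k/2-s}\le C_k\sqrt{d/V}
\]
in absolute value. By \eqref{eq:stackcount} and Lemma \ref{lem:weights}(iii), the stack words contribute $(1+O_k(d/n))\,m_k(d,\p)$. Since $V\le n$ and
\begin{equation}\label{eq:gauss}
m_{2s-1}(d,\p)=0,\qquad0\le m_{2s}(d,\p)\le(2s-1)!!,
\end{equation}
the proposition follows.
\end{proof}

\begin{lemma}\label{lem:nu}
The measure $\nu_{d,\p}$ exists and is unique. It has variance one and fourth moment $2+(1-1/d)\theta$. For sequences $d(n)$ and $\p(n)$ the following hold.
\begin{enumerate}[(i)]
\item If $V/d\to\infty$, then $\int f\,d\bar\mu_n-\int f\,d\nu_{d,\p}\to0$ for every bounded continuous $f$.
\item $\nu_{d,\p}\wto\mu_{sc}$ if and only if $\theta\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
First keep $d$ and $\p$ fixed and let $n\to\infty$. By Proposition \ref{prop:moments}, the numbers $m_k(d,\p)$ are limits of moments of probability measures. By \eqref{eq:gauss} they satisfy Carleman's condition. The moment convergence theorem gives existence and uniqueness.

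For (i), every subsequence has a further subsequence along which all $m_k(d,\p)$ converge. The limits still satisfy \eqref{eq:gauss}. Along it, $\bar\mu_n$ and $\nu_{d,\p}$ therefore converge weakly to the same measure.

If $\pi$ is non-crossing, all $d^s$ colorings are allowed and have weight one. In particular $m_2=1$. If $\pi$ has two crossing blocks, with colors $l$ and $l'$, then $\rk(T)\ge1$ for every $T\supseteq\{l,l'\}$, and both blocks have $\col\ge1$. Since $\prod_{T\supseteq\{l,l'\}}p_{|T|-1}=b_{d-2}$, we get $\omega(\pi,\kappa)\le\theta$, with equality if there are no other blocks. Writing $\mathcal C_s$ for the Catalan number, we obtain
\[
m_4(d,\p)=2+(1-1/d)\theta,\qquad\mathcal C_s\le m_{2s}(d,\p)\le\mathcal C_s+(2s-1)!!\,\theta .
\]
Hence $\theta\to0$ implies convergence to $\mu_{sc}$. Conversely, the sixth moments are at most $15$, so weak convergence to $\mu_{sc}$ forces $m_4\to2$ and $\theta\to0$.
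\end{proof}

\section{Proof of the limit law and of the semicircle criterion}\label{sec:main}

The argument has three steps. Step 1 proves concentration, Step 2 removes the centering and proves Theorem \ref{thm:general}, and Step 3 proves the criterion for fixed $d$.

\subsection{Step 1: Concentration}
Let $D_v$ be the number of cells in $Y^{d-1}$ that contain the vertex $v$, so that $\E D_v=dN/n$. The next lemma is proved in Section \ref{sec:count}.

\begin{lemma}\label{lem:degree}
If $na\ge d$ and $\ell$ is a positive integer with $4e\ell d\le\sqrt n$, then $\|D_v\|_\ell\le2dN/n$.
\end{lemma}

\begin{result}[Rio {\cite[Theorem 2.1]{Rio}}]\label{res:Rio}
For $\ell\ge2$ and real martingale differences $\Delta_1,\dots,\Delta_n$ in $L^\ell$, we have $\|\sum_v\Delta_v\|_\ell^2\le(\ell-1)\sum_v\|\Delta_v\|_\ell^2$.
\end{result}

\begin{proposition}\label{prop:conc}
Suppose that $na\ge d$ for large $n$. Let $f\in C^1(\R)$ satisfy $K_f:=\sup|f|+\int|f'|<\infty$, and put $F=\Tr f(M_n/\sqrt{dV})$. Then $(F-\E F)/N\to0$ in probability if $d=o(\sqrt n)$, and almost surely if $d=o(\sqrt n/\log n)$.
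\end{proposition}
\begin{proof}
The families $\xi_v=(\chi_S:\max S=v)$, $v\in[n]$, are independent. Let $F^{(v)}$ and $D_v'$ be the values of $F$ and $D_v$ after $\xi_v$ is resampled. Resampling does not affect the principal submatrix indexed by the cells that avoid $v$. By Cauchy interlacing, deleting a row and the corresponding column changes $\Tr f$ by at most $K_f$. Hence
\[
|F-F^{(v)}|\le K_f(D_v+D_v').
\]
The Doob martingale of $F$ has differences $\Delta_v=\E[F-F^{(v)}\mid\xi_1,\dots,\xi_v]$. For $\ell\ge2$ as in Lemma \ref{lem:degree}, Jensen's inequality gives $\|\Delta_v\|_\ell\le4K_fdN/n$. By Result \ref{res:Rio} and Markov's inequality,
\[
\PP(|F-\E F|>\epsilon N)\le\Bigl(\frac{4K_fd\sqrt\ell}{\epsilon\sqrt n}\Bigr)^\ell .
\]
If $d=o(\sqrt n)$, take $\ell=2$. If $d=o(\sqrt n/\log n)$, take $\ell=\lceil2\log n\rceil$. In the second case the bound is at most $n^{-2}$ for large $n$, and the Borel--Cantelli lemma applies.
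\end{proof}

\subsection{Step 2: Removing the centering}
\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $f\in C^1(\R)$ have compact support. For symmetric matrices $X,X'$ of the same size, the rank inequality \cite[Theorem A.43]{BS} and integration by parts give
\[
|\Tr f(X)-\Tr f(X')|\le\rank(X-X')\int|f'| .
\]
By \eqref{eq:center}, the matrices $M_n/\sqrt{dV}$ and $H_n-b\sqrt{d/V}\,I$ differ by a matrix of rank at most $|Y^{d-2}|$. For large $n$,
\[
\frac{\E|Y^{d-2}|}N=\frac d{(n-d+1)a_{d-1}}\le\frac{2d}V .
\]
Consequently
\[
\Bigl|\frac1N\E\Tr f\bigl(M_n/\sqrt{dV}\bigr)-\int f\,d\bar\mu_n\Bigr|\le\frac{2d}V\int|f'|+\sqrt{\frac dV}\,\sup|f'|\to0 .
\]
Since $na\ge V\ge d$ for large $n$, Proposition \ref{prop:conc} applies to $f$. It also applies to the constant function $1$, which gives $|Y^{d-1}|/N\to1$. With Lemma \ref{lem:nu}(i), we conclude that
\begin{equation}\label{eq:test}
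\int f\,d\mu_{M_n/\sqrt{dV}}-\int f\,d\nu_{d,\p}\to0
\end{equation}
in the asserted mode of convergence.

Take a countable family of such functions that is uniformly dense in $C_0(\R)$. The measures $\nu_{d,\p}$ are tight, since their second moments equal one. So on any outcome where \eqref{eq:test} holds for the whole family, the L\'evy distance tends to zero. This proves the almost sure statement. For convergence in probability, every subsequence has a further subsequence along which \eqref{eq:test} holds almost surely for the whole family, and the same argument applies. The last assertion of the theorem is Lemma \ref{lem:nu}(ii).
\end{proof}

\subsection{Step 3: Fixed dimension}
The following lemma is also proved in Section \ref{sec:count}.

\begin{lemma}\label{lem:atom}
Fix $d\ge2$ and $K>0$. There is $\epsilon>0$ such that, for all large $n$ and all $\p$ with $na(1-a)\le K$, the measure $\mu_{M_n}$ has an atom of mass at least $\epsilon$ with probability at least $\epsilon$.
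\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
We first show that (ii) is equivalent to
\begin{equation}\label{eq:equiv}
V\to\infty\quad\text{and}\quad\theta\to0 .
\end{equation}
Let $L=2^d$. By \eqref{eq:ab}, $P^L\le a\le b\le P$ and $Q^L\le b_{d-2}\le Q$. Since $1-x^L\le L(1-x)$ on $[0,1]$, we have $1-a\asymp1-b\asymp1-P$ and $1-b_{d-2}\asymp1-Q$, with constants depending only on $d$. In particular $V\asymp na(1-a)$.

The numbers $R=(1-b_{d-2})/(1-b)$ and $R'=(1-Q)/(1-P)$ lie in $[0,1]$, and $R\asymp R'$. From $\theta=b^2R^2/b_{d-2}$ and $b\le b_{d-2}\le1$ we get $(bR)^2\le\theta\le bR$. Also $(PR')^L\le bR'\le PR'$. Thus $\theta\to0$ if and only if $PR'\to0$, as claimed.

Theorem \ref{thm:general} now shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i). The distribution function of $\mu_{sc}$ is continuous, so the distribution functions in (i) converge uniformly, in probability. The mass of the largest atom is unchanged by shifting and scaling. Hence the largest atom of $\mu_{M_n}$ tends to zero in probability. By Lemma \ref{lem:atom}, $na(1-a)$ is bounded along no subsequence. So $V\to\infty$, and Theorem \ref{thm:general} applies.

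Given any subsequence, pass to a further one along which (i) holds almost surely and $\nu_{d,\p}$ converges weakly to some $\nu$. By \eqref{eq:gauss}, $\nu$ has mean zero and variance one. For almost every outcome, two affine rescalings of $\mu_{M_n}$ then converge to the non-degenerate laws $\nu$ and $\mu_{sc}$. By the convergence of types theorem, $\nu$ is an affine image of $\mu_{sc}$, so $\nu=\mu_{sc}$. Therefore $\nu_{d,\p}\wto\mu_{sc}$ along the whole sequence. Lemma \ref{lem:nu}(ii) gives \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (i) we have $a\le b\le P\to0$. So condition (ii) of Theorem \ref{thm:iff} holds, and $V/(na)\to1$.

For (ii), write $b=p_db'$, where $Q^{2^d}\le b'\le Q$. Then
\[
\frac V{na(1-p_d)}=1+\frac{p_d(1-b')}{1-p_d},
\]
and this ratio tends to one if and only if $p_d(1-Q)=o(1-p_d)$. If the two stated conditions hold, then $V\to\infty$ and
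\[
\frac{P(1-Q)}{1-P}\le\frac{p_d(1-Q)}{1-p_d}\to0 .
\]
Theorem \ref{thm:iff} then gives almost sure convergence. Conversely, suppose that convergence in probability holds. By Theorem \ref{thm:iff}, $V\to\infty$ and the scaling by $\sqrt{dV}$ also gives $\mu_{sc}$. By convergence of types the ratio above tends to one, and both conditions follow.
\end{proof}

\section{Limit laws for two-dimensional complexes and clique complexes}\label{sec:special}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For $d=2$ we have $\gamma_0=\gamma$ and $\gamma_1=1$. If $\pi$ has $s$ blocks and $h$ components, and exactly $j$ of its blocks cross another block, then $\omega(\pi,\kappa)=p_1^{s-h}\gamma^j$. Both this weight and the number of allowed colorings are multiplicative over components. Group the pairings by the non-crossing partition formed by their components, and compare with the free moment--cumulant formula \cite[Lecture 11]{NS}. This shows that the free cumulant of $\nu_{2,\p}$ of order $2s$ is $2^{-s}\sum\omega(\pi,\kappa)$, summed over connected $\pi$. The odd cumulants vanish.

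Let $g_s$ be the number of elements of $\mathcal P_2(2s)$ with $\pi$ connected, so that $g_1=2$. The second cumulant is $1$. For $s\ge2$, the cumulant of order $2s$ is
\[
p_1^{-1}(\gamma p_1/2)^sg_s .
\]
On the other hand, $|\mathcal P_2(2s)|=\sum_j\binom{2s}{2j}\mathcal C_j\mathcal C_{s-j}$ is the moment of order $2s$ of $\mu_{sc}*\mu_{sc}$. By the same grouping, its free cumulants are the numbers $g_s$, as observed in \cite[Proposition 3.1]{LOY}. Thus the two measures in the theorem have the same cumulants of every order other than two. The second cumulant of the right side is $(1-\gamma)+\gamma=1$, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clique}]
Here $a=p^d$, all $b_j$ equal $p$, all $\gamma_j$ equal one, and $\theta=p$. Since $p^d(1-p)\le1/d$, the hypothesis implies $d=o(\sqrt n)$. For constant $p$ it implies $d=O(\log n)$. So Theorem \ref{thm:general} applies and gives (iii). For the other parts it suffices to compute the limits of the moments.

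For (i), all but a fraction $O_s(1/d)$ of the colorings of $s$ blocks are injective. For an injective coloring and $|T|=2$, we have $\rk(T)=1$ if the two colors belong to crossing blocks, and $\rk(T)=0$ otherwise. So $\omega(\pi,\kappa)=p^{\mathrm{cr}(\pi)}$, and
\[
m_{2s}(d,\p)=\sum_\pi p^{\mathrm{cr}(\pi)}+O_s(1/d)\to\sum_\pi q^{\mathrm{cr}(\pi)} .
\]

For (ii), all weights tend to one, so $m_k(d,\p)\to d^{-k/2}|\mathcal P_d(k)|$. An element of $\mathcal P_d(k)$ amounts to a map $[k]\to[d]$ together with a non-crossing pairing of each fiber. Hence $|\mathcal P_d(k)|$ is the $k$-th moment of a sum of $d$ independent semicircular random variables.
\end{proof}

\section{Counting $(d-1)$-cells}\label{sec:count}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
Expand $D_v^\ell$ as a sum over $\ell$-tuples of letters containing $v$, and sum over one letter at a time. It then suffices to prove
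\begin{equation}\label{eq:cond}
\E[D_v\mid\sigma_1,\dots,\sigma_m\in Y]\le2\,\E D_v
\end{equation}
for any $m<\ell$ letters $\sigma_1,\dots,\sigma_m$ containing $v$.

Let $W=\bigcup_i\sigma_i\setminus\{v\}$, so that $|W|\le\ell d$. The conditioning only fixes variables $\chi_S$ with $S\subseteq W\cup\{v\}$. If a letter $\sigma\ni v$ satisfies $|\sigma\cap W|=j$, its conditional probability of lying in $Y$ is therefore at most $c/c_{j+1}$. For $j\ge1$, the fraction of such letters among those containing $v$ is at most
\[
\binom{\ell d}j\Bigl(\frac dn\Bigr)^j\le\Bigl(\frac{e\ell d}j\cdot\frac dn\Bigr)^j .
\]
Since $\binom ir\le\frac id\binom dr$ for $r\ge1$ and $i\le d$, we have $a_i\ge a^{i/d}\ge(d/n)^{i/d}$. Hence $c_{j+1}\ge(d/n)^{j(j+1)/(2d)}$. The left side of \eqref{eq:cond}, divided by $\E D_v$, is thus at most
\[
1+\sum_{j=1}^{d-1}g(j)^j,\qquad g(j)=\frac{e\ell d}j\Bigl(\frac dn\Bigr)^{1-\frac{j+1}{2d}} .
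\]
The function $\log g$ is convex, so $g$ attains its maximum on $[1,d-1]$ at an endpoint. The endpoint values are
\[
g(1)=e\ell\,d^{1/d}\Bigl(\frac{d^2}n\Bigr)^{1-1/d},\qquad g(d-1)=\frac{e\ell d}{d-1}\Bigl(\frac dn\Bigr)^{1/2}.
\]
As $2\le d\le\sqrt n$, both are at most $2e\ell d/\sqrt n\le1/2$. This proves \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:atom}]
If $N<1$, then $|Y^{d-1}|\le1$ with probability at least $1/2$, and on this event $\mu_{M_n}$ is a point mass. So assume $N\ge1$.

The sequence $n^mc_m=\prod_{j<m}(na_j)$ is log-concave in $m$, because the $a_j$ are non-increasing. It equals one at $m=0$ and is at least $N\ge1$ at $m=d$. Hence $n^mc_m\ge1$ for $0\le m\le d$. Two letters sharing $m$ vertices both lie in $Y$ with probability $c^2/c_m$, and there are $O_d\bigl(\binom nd^2n^{-m}\bigr)$ such pairs. Therefore
\begin{equation}\label{eq:second}
\E|Y^{d-1}|^2\le C_dN^2 .
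\end{equation}

Given $\sigma\in Y^{d-1}$, the $n-d$ events $\sigma\cup\{x\}\in Y$, for $x\notin\sigma$, are independent and have probability $a$. The hypothesis gives $\min(a,1-a)\le2K/n$. Put $\zeta=e^{-3K}$ and take $n$ large.

\smallskip
\noindent\textbf{Case 1: $a\le2K/n$.} Let $Z$ count the cells of $Y^{d-1}$ that lie in no $d$-cell. Then $\E Z=N(1-a)^{n-d}\ge\zeta N$. The corresponding rows of $M_n$ vanish, so the eigenvalue $0$ has multiplicity at least $Z$.

\smallskip
\noindent\textbf{Case 2: $1-a\le2K/n$.} Let $Z$ count the cells of $Y^{d-1}$ that lie in all $n-d$ possible $d$-cells. Then $\E Z=Na^{n-d}\ge\zeta N$. The corresponding rows of $M_n+dI$ and $UU^{\mathsf T}$ coincide, so
\[
\rank(M_n+dI)\le|Y^{d-1}|-Z+\binom n{d-1}.
\]
Here $c\ge a^d\ge1/2$, so $\binom n{d-1}\le\zeta N/4$ for large $n$. Thus the eigenvalue $-d$ has multiplicity at least $Z-\zeta N/4$.

\smallskip
In both cases $Z\le|Y^{d-1}|$. By \eqref{eq:second} and the Paley--Zygmund inequality,
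\[
\PP(Z\ge\zeta N/2)\ge\frac{\zeta^2}{4C_d}=:2\epsilon_0 .
\]
By Markov's inequality, $\PP(|Y^{d-1}|>N/\epsilon_0)\le\epsilon_0$. So with probability at least $\epsilon_0$, the measure $\mu_{M_n}$ has an atom of mass at least $\zeta\epsilon_0/4$.
\end{proof}

\end{document}
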